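\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A Short Proof of the Feedback Secrecy Theorem for Binary Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amariucai and Wei derived an achievable rate-equivocation region for an
eavesdropped link on which the legitimate receiver first feeds back a block of
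random bits. We give a short, self-contained proof of their whole region, with
the same code structure and in the same setting: a memoryless source,
independent binary symmetric channels, and equivocation measured per source
symbol. The proof settles secrecy before error correction. A linear map
compresses the feedback into a pad. The map cannot increase the number of the
receiver's likely error patterns, so these can be corrected afterwards at no
loss of rate. The only random coding estimate is one union bound, and no coding
theorem is quoted. When the receiver has the better forward channel, the same
argument gives the secrecy rate of their mixed scheme.
\end{abstract}

\begin{IEEEkeywords}
Wiretap Channel, Feedback, Equivocation, Binary Symmetric Channels, Linear Hashing.
\end{IEEEkeywords}

\section{Introduction}

Without feedback, a transmitter (Alice) cannot send secrets to a receiver (Bob)
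if the eavesdropper (Eve) has a less noisy channel than he does
\cite{wyner,ck}. Maurer \cite{maurer} showed that an error free public channel
removes this obstacle. Amariucai and Wei \cite{aw} carried his idea over to a
system made only of binary symmetric channels (BSCs), in which every channel
use is counted, feedback included. Their main result
\cite[Theorem~7]{aw} is an achievable rate-equivocation region that does not
depend on Eve's forward channel.

The proof in \cite{aw} reduces the system to a degraded wiretap channel, quotes
Wyner's rate-equivocation theorem and the channel coding theorem, and checks
that the two codes can be composed. Most of the difficulty lies inside Wyner's
theorem.

Several proofs could fill that place. Wyner's own \cite{wyner} compresses the
source, and then builds a codebook that Bob can decode and that splits into
subcodes that Eve can decode. Hou and Kramer \cite{hk} give a short treatment
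of a doubly indexed random codebook, with a decoding estimate for Bob and a
separate resolvability estimate for Eve. The modular constructions
\cite{hm,btv,tv} start from a code for Bob and secure it by a leftover hash
lemma. The proofs in \cite{rr,yag} combine a reconciliation lemma with a
randomness extraction lemma. Each of these has to establish secrecy for a code
that is already, or simultaneously, being made reliable. When the result is
stated for uniform messages under full secrecy, one must also add source coding
and the rest of the rate-equivocation region.

We make the choices in the opposite order. Alice first compresses her copy of
the feedback by a linear map designed for Eve's noise alone. She adds the
result to a codeword, as in a one-time pad, and one line bounds the leakage
\emph{for every codebook}. Bob's copy of the pad may be wrong in about half of
its positions. However, he has no more likely error patterns after the linear
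map than before it, and a random code needs nothing beyond this count.

The ingredients are classical. Adding a codeword to the feedback is Maurer's
idea \cite{maurer}. Lemma~\ref{lem:count} is the usual random hashing argument
\cite{elias,cover,cw}. The closest earlier proof is Wyner's treatment of the
special case of a \emph{noiseless} main channel \cite{wyner}, from which we take
the use of Fano's inequality to bound the entropy of a syndrome. Placing the
error-correcting code outside the secrecy encoder is considered, for another
wiretap model, in \cite{cds} and \cite[Sec.~3.7]{cher}. It is set aside there
because the secrecy decoder need not tolerate noise. Our observation is that for
additive noise this order loses no rate. We do not know of an earlier proof
arranged in this way.

The paper contributes proofs, and claims no new rates.
\begin{itemize}
\item We prove \cite[Theorem~7]{aw} in full, for a memoryless source and
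independent BSCs. The code consists of three maps, chosen one after another
from the same lemma, each to meet a single requirement. There is no separate
source code, no time sharing, no resolvability or leftover hash estimate, and no
search for a codebook that meets two conditions at once.
\item When Bob's forward channel is better than Eve's, two uses of that lemma
give a secrecy rate at least that of the mixed scheme of \cite{aw}. The broadcast
coding theorem of \cite{ck} and its auxiliary random variables are not needed.
\end{itemize}

Section~\ref{sec:kernel} contains the model and the entire proof of the main
theorem. Sections~\ref{sec:first} and~\ref{sec:second} treat the two orderings of
the forward channels, and Section~\ref{sec:concl} concludes.

\section{The Kernel}\label{sec:kernel}

\subsection{The Model and a Counting Lemma}

Logarithms are binary, $h$ is the binary entropy function, and
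$a*b=a+b-2ab$. Alice holds a block $\bs$ of $k$ independent and identically
distributed (i.i.d.) symbols from a finite alphabet, each of entropy $H_s>0$.

Bob broadcasts a uniform $\bx\in\F^n$. Alice receives $\by$ and Eve receives
$\bz$, through BSCs with crossover probabilities $\epsilon_b$ and $\delta_b$.
Alice then sends $\bw_A\in\F^M$, computed from $\bs$, $\by$ and private
randomness. Bob receives $\bw_B=\bw_A\oplus\bn_B$ and Eve receives
$\bw_E=\bw_A\oplus\bn_E$, through BSCs with crossover probabilities
$\epsilon_f$ and $\delta_f$. The source, $\bx$ and the four noise sequences are
independent. Put $C_{AB}=1-h(\epsilon_f)$ and $C_{AE}=1-h(\delta_f)$.

Bob's and Eve's copies of $\by$ are in error by
\[
\be_B=\bx\oplus\by,\qquad \be_E=\bz\oplus\by .
\]
Each of these is an i.i.d.\ sequence, with entropy per bit $h_B=h(\epsilon_b)$
and $h_E=h(\epsilon_b*\delta_b)$ respectively. Since $\bz$ is uniform whatever
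the noise, $\be_E$ is independent of $(\bs,\bz)$. The \emph{unscaled} rates of
\cite{aw} are
\[
R_{t,u}=1-h_B,\qquad R_{s,u}=h_E-h_B .
\]
They satisfy $0\le R_{s,u}\le R_{t,u}$, because $h(a)$ is a decreasing function
of $|1-2a|$ and
\begin{equation}\label{eq:bias}
1-2(a*b)=(1-2a)(1-2b).
\end{equation}

\begin{defi}
The overall pair $(R_0,d)$ is \emph{achievable} if for every $\nu>0$ some code,
with decoder $\hat\bs=\hat\bs(\bw_B,\bx)$, satisfies
\begin{equation}\label{eq:ach}
\begin{gathered}
\frac{kH_s}{M+n}\ge R_0-\nu,\qquad \Pr\{\hat\bs\ne\bs\}\le\nu,\\
H(\bs|\bw_E,\bz)\ge k(d-\nu).
\end{gathered}
\end{equation}
If $d=H_s$, we call $R_0$ an achievable \emph{secrecy rate}.
\end{defi}

Below, random variables and maps depend on $n$, and $n\to\infty$.

\begin{defi}
A random variable $X$ has \emph{exponent} $a$ if there are sets $T_n$ with
$|T_n|\le 2^{na+o(n)}$ and $\Pr\{X\in T_n\}\to1$. It is \emph{recoverable} from
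$Y$ if some function of $Y$ equals $X$ with probability tending to one.
\end{defi}

A block of $\ell=\lambda n+O(1)$ i.i.d.\ symbols of entropy $H$ has exponent
$\lambda H$. Indeed, let $T_n$ consist of the blocks of probability at least
$2^{-\ell H-n^{2/3}}$, and apply Chebyshev's inequality to the logarithm of the
probability. Exponents add for pairs, by taking product sets. If $X$ has
exponent $a$, then so does every function of $X$, by taking the image of $T_n$.

\begin{lem}\label{lem:count}
Let $m/n\to\mu$.
\begin{itemize}
\item[(a)] If $\bb\in\F^n$ has an exponent less than $\mu$, there is a linear
map $L:\F^n\to\F^m$ such that $\bb$ is recoverable from $L\bb$.
\item[(b)] If $\bu$, in a finite set $\mathcal U$, and $\bb\in\F^m$ have
exponents with sum less than $\mu$, there is a map $g:\mathcal U\to\F^m$ such
that $(\bu,\bb)$ is recoverable from $g(\bu)\oplus\bb$. If $\mathcal U$ is a
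binary vector space, $g$ can be taken linear.
\end{itemize}
\end{lem}

\begin{IEEEproof}
Write $X$ for the unknown and $f(X)$ for the observation. Draw $L$ or $g$
uniformly from the permitted maps, independently of $X$. For two distinct
arguments the difference of the values of $f$ is uniform on $\F^m$, except in
(b) when they share the same $\bu$, and then it is nonzero. So they collide with
probability at most $2^{-m}$. Decode to any element of $T_n$ that has the
observed value of $f$. The average error probability is at most
\[
\Pr\{X\notin T_n\}+|T_n|\,2^{-m}\to0,
\]
and some choice of the map does at least as well as the average.
\end{IEEEproof}

\subsection{The Unscaled Rates}

As in \cite{aw}, Alice encodes $\bs$ into $\bv\in\F^n$, and we suppose for now
that both Bob and Eve are handed $\bv\oplus\by$.

\begin{prop}\label{prop:kernel}
Let $h_E<\mu<1$ or $\mu=1$. Let $0<R'<\mu-h_B$ and $k=\lceil nR'/H_s\rceil$.
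There is a randomized encoder $\bs\mapsto\bv$ such that $\bs$ is recoverable
from $(\bv\oplus\by,\bx)$ and
\[
I(\bs;\bv\oplus\by,\bz)\le n(\mu-h_E)+o(n).
\]
\end{prop}

\begin{IEEEproof}
Put $m=\lceil\mu n\rceil\le n$.

\emph{The pad.} Choose a linear $L:\F^n\to\F^m$ such that $\be_E$ is recoverable
from $L\be_E$. The identity serves if $\mu=1$, and Lemma~\ref{lem:count}(a)
applies otherwise. We may take $L$ onto, since replacing redundant rows by
independent ones loses no information. By Fano's inequality,
\begin{equation}\label{eq:fano}
H(L\be_E)=H(\be_E)-H(\be_E|L\be_E)=nh_E-o(n).
\end{equation}

\emph{The codebook.} The source block $\bs$ has exponent $R'$. Being a function
of $\be_B$, the vector $L\be_B$ has exponent $h_B$. Lemma~\ref{lem:count}(b)
gives a map $g$ such that $\bs$ is recoverable from $g(\bs)\oplus L\be_B$.

Alice picks $\bv$ uniformly among the solutions of $L\bv=g(\bs)$. Let
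\[
\bt=L(\bv\oplus\by)=g(\bs)\oplus L\by .
\]
Bob computes $\bt\oplus L\bx=g(\bs)\oplus L\be_B$ and recovers $\bs$.

\emph{The leakage.} Given $(\bs,\by,\bz)$, the word $\bv\oplus\by$ is uniform on
$L^{-1}(\bt)$, so $I(\bs;\bv\oplus\by,\bz)=I(\bs;\bt,\bz)$. Given $(\bs,\bz)$,
the word $\bt=g(\bs)\oplus L\bz\oplus L\be_E$ is a translate of $L\be_E$. As
$\bs$, $\bz$ and $\be_E$ are independent,
\begin{equation}\label{eq:pad}
I(\bs;\bt,\bz)=H(\bt|\bz)-H(\bt|\bs,\bz)\le m-H(L\be_E).
\end{equation}
Now apply \eqref{eq:fano}.
\end{IEEEproof}

\subsection{The Overall Rate-Equivocation Region}

It remains to carry $\bv\oplus\by$ over the forward channel. We write $r$ for
the forwarding rate, called $R_{AB,fb}$ in \cite{aw}.

\begin{thm}[{\cite[Theorem~7]{aw}}]\label{thm:main}
Let $0<r<C_{AB}$, and suppose that
\begin{equation}\label{eq:region}
0\le R\le R_{t,u},\quad 0\le d\le H_s,\quad Rd\le H_sR_{s,u}.
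\end{equation}
For every $\nu>0$ and all large $n$, with $M=\lceil n/r\rceil$, there are a
length $k$, a secrecy encoder $\bs\mapsto\bv\in\F^n$ and a channel code
$c:\F^n\to\F^M$ such that sending $\bw_A=c(\bv\oplus\by)$ satisfies
\eqref{eq:ach} with $R_0=\frac{r}{r+1}R$. In particular, the secrecy rate
\[
R_{s,0}=\frac{r}{r+1}\,R_{s,u}
\]
is achievable.
\end{thm}

\begin{IEEEproof}
We may assume $R\ge R_{s,u}$, since raising $R$ to $R_{s,u}$ preserves
\eqref{eq:region} and strengthens the conclusion. If $R$ is still zero, the empty
message satisfies \eqref{eq:ach}. Otherwise fix $0<\eta<R$ and put
\[
R'=R-\eta,\qquad \mu=\min\{1,\,R+h_B+\eta\}.
\]
Since $h_E\le R+h_B\le1$, Proposition~\ref{prop:kernel} applies and provides $k$
and the secrecy encoder.

The word $\bv\oplus\by$ has exponent $1$, and $\bn_B$ has exponent
$h(\epsilon_f)/r$. Their sum is less than $1/r=\lim M/n$, because $r<C_{AB}$.
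Lemma~\ref{lem:count}(b) gives $c$ such that $\bv\oplus\by$ is recoverable from
$\bw_B=c(\bv\oplus\by)\oplus\bn_B$. Bob recovers this word and then $\bs$. His
error probability is at most the sum of two terms that tend to zero.

Eve's $\bw_E$ is a function of $\bv\oplus\by$ and independent noise, so
$I(\bs;\bw_E,\bz)\le n(\mu-h_E)+o(n)$. Hence
\begin{align*}
\liminf_{n\to\infty}\frac{H(\bs|\bw_E,\bz)}{k}
&\ge H_s\Bigl(1-\frac{\mu-h_E}{R-\eta}\Bigr)\\
&\ge H_s\,\frac{R_{s,u}-2\eta}{R-\eta},
\end{align*}
while $kH_s/(M+n)\to\frac{r}{r+1}(R-\eta)$. As $\eta\to0$, these two quantities
tend to $H_sR_{s,u}/R\ge d$ and to $R_0$. Take $\eta$ small and then $n$ large.
The secrecy rate is the case $R=R_{s,u}$, $d=H_s$.
\end{IEEEproof}

We add three comments. First, the conditions of \cite[Theorem~7]{aw} are
\eqref{eq:region}, with the first and third multiplied by the factor
$n/(M+n)$, which is identified there with $r/(r+1)$. Our code has the three
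parts specified there: the feedback, a secrecy code of length $n$, and an
$(M,n)$ channel code.

Second, $k$ grows linearly with $n$ unless $R=R_{s,u}=0$. In that degenerate
case the empty message cannot in general be avoided, since Eve can run Bob's
decoder when $\delta_b=0$ and $\delta_f=\epsilon_f$.

Third, the possible words $\bv$ form a union of cosets of $\ker L$, so the end
product is a code of Wyner's type. The saving comes from the order of
construction. The bound \eqref{eq:pad} holds for every $g$, and $L\be_B$ has
exponent $h_B$ for every $L$. Neither choice can spoil the other.

\section{The First Case: Eve's Forward Channel at Least as Good as Bob's}
\label{sec:first}

Theorem~\ref{thm:main} puts no condition on $\delta_f$, so it applies when
$C_{AE}\ge C_{AB}$. Letting $r$ increase to $C_{AB}$ gives
\cite[Corollary~8]{aw}.

\begin{corol}\label{cor:cap}
If $C_{AB}>0$ and $(R,d)$ satisfies \eqref{eq:region}, then the pair
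$\bigl(\frac{C_{AB}}{C_{AB}+1}R,\,d\bigr)$ is achievable, for every $\delta_f$.
So is the secrecy rate $C_{AB}R_{s,u}/(C_{AB}+1)$.
\end{corol}

By \eqref{eq:bias}, this rate is positive unless $\epsilon_b=1/2$ or
$\delta_b\in\{0,1\}$.

\vspace*{4pt}
\textbf{Forwarding only the compressed word}
\vspace*{4pt}

The word $\bv$ was introduced only to match the structure prescribed in
\cite{aw}. Bob uses nothing but $\bt=g(\bs)\oplus L\by$, so Alice can forward
these $m$ bits instead, with no private randomness. Lemma~\ref{lem:count}(b) then
requires only $\lim M/n>\mu/C_{AB}$. For $R=R_{s,u}>0$ we have $\mu\to h_E$ as
$\eta\to0$, and the same proof gives the secrecy rate
$C_{AB}R_{s,u}/(C_{AB}+h_E)$. For uniform messages, this rate also follows from
the general result of Prabhakaran, Eswaran and Ramchandran
\cite[Theorem~2 and Sec.~V]{per}.

\section{The Second Case: Bob's Forward Channel Better than Eve's}
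\label{sec:second}

Suppose now that $C_s=C_{AB}-C_{AE}>0$. In \cite{aw} this advantage is used to
send a second message with the broadcast code of \cite{ck}. Here we count Eve's
forward noise as part of the pad, and again choose the pad first.

\begin{prop}\label{prop:mixed}
If $C_s>0$, $\rho\ge0$ and $\rho h_E\le C_{AE}$, then the secrecy rate
$(C_s+\rho R_{s,u})/(1+\rho)$ is achievable.
\end{prop}

\begin{IEEEproof}
In this proof $M\to\infty$, and exponents are measured against $M$ instead of
$n$. Fix $0<\eta<C_s$ and put
\begin{align*}
n&=\lfloor(1-\eta)\rho M\rfloor,\\
j&=\lfloor(1-\eta)(C_{AE}-\rho h_E)M\rfloor,\\
k&=\lceil(C_s+\rho R_{s,u}-\eta)M/H_s\rceil .
\end{align*}
Alice draws a private uniform $\bu\in\F^j$ and sends
\[
\bw_A=g(\bs)\oplus L(\by,\bu),
\]
where the linear map $L:\F^{n+j}\to\F^M$ and the map $g$ are chosen as follows.

\emph{The pad.} The pair $(\be_E,\bu)$ has exponent $(1-\eta)C_{AE}$, and
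$\bn_E$ has exponent $1-C_{AE}$. If $C_{AE}>0$, Lemma~\ref{lem:count}(b) gives a
linear $L$ such that $(\be_E,\bu,\bn_E)$ is recoverable from
$\bb_E=L(\be_E,\bu)\oplus\bn_E$. By Fano's inequality,
\begin{align*}
H(\bb_E)&=nh_E+j+Mh(\delta_f)-o(M)\\
&\ge(1-\eta)M-o(M).
\end{align*}
If $C_{AE}=0$, then $\bn_E$ is uniform and this lower bound holds for any $L$.
Since $\bw_E=g(\bs)\oplus L(\bz,0)\oplus\bb_E$, the computation \eqref{eq:pad}
shows that, for every $g$,
\[
I(\bs;\bw_E,\bz)\le M-H(\bb_E)\le\eta M+o(M).
\]

\emph{The codebook.} Bob computes $\bw_B\oplus L(\bx,0)=g(\bs)\oplus\bb_B$, where
$\bb_B=L(\be_B,\bu)\oplus\bn_B$. As a function of $(\be_B,\bu,\bn_B)$, this noise
has exponent
\[
\rho h_B+(C_{AE}-\rho h_E)+(1-C_{AB})=1-C_s-\rho R_{s,u}.
\]
Adding the exponent of $\bs$ gives $1-\eta$. Lemma~\ref{lem:count}(b) therefore
provides a $g$ for which Bob recovers $\bs$.

The overall rate is at least $(C_s+\rho R_{s,u}-\eta)/(1+\rho)$, and the leakage
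per source symbol is at most $\eta H_s/(C_s-\eta)+o(1)$. Let $\eta\to0$.
\end{IEEEproof}

The secrecy rate of \cite[Proposition~12]{aw} is the larger of the rate in
Corollary~\ref{cor:cap} and
\[
\max_{\gamma}\ \frac{R_e^*+R_c^*R_{s,u}}{1+R_c^*},
\]
where $\gamma\in[0,1/2]$, $R_c^*=1-h(\gamma*\delta_f)$ and
\[
R_e^*=C_s-[h(\gamma*\delta_f)-h(\gamma*\epsilon_f)].
\]
By \eqref{eq:bias} we have $R_c^*\le C_{AE}$ and $R_e^*\le C_s$. Thus
Proposition~\ref{prop:mixed} applies with $\rho=R_c^*$ and gives at least the
displayed ratio for every $\gamma$. The secrecy rate of
\cite[Proposition~12]{aw} is therefore achievable.

For uniform messages, the rates of Proposition~\ref{prop:mixed} are again
covered by \cite{per}. The expression $C_s+C_{AE}R_{s,u}$ also appears in
\cite{gbp}, with an argument that \cite{aw} disputes because Eve's copy of the
feedback is correlated with the transmitted word. That objection does not arise
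here, since our leakage bound conditions on $\bz$ throughout.

\section{Conclusions}\label{sec:concl}

The rate-equivocation theorem of \cite{aw} follows from one counting lemma and
the pad inequality \eqref{eq:pad}. Table~\ref{tab:uses} lists the three uses of
the lemma in the order in which they are made.

\begin{table}[h]
\caption{The three maps in the proof of Theorem~\ref{thm:main}.}
\label{tab:uses}
\centering
\begin{tabular}{|c|c|c|l|}
\hline
Map & Unknown & Observation & Purpose\\
\hline\hline
$L$ & $\be_E$ & $L\be_E$ & Entropy of the pad\\
\hline
$g$ & $\bs$ & $g(\bs)\oplus L\be_B$ & Bob's errors in the pad\\
\hline
$c$ & $\bv\oplus\by$ & $c(\bv\oplus\by)\oplus\bn_B$ & Forward channel errors\\
\hline
\end{tabular}
\end{table}

The argument relies on the noise being additive, so it does not replace the
wiretap theorems for general channels. Like the theorem it proves, it concerns
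equivocation per source symbol and gives no efficient decoder. We have not
revisited the reversed scheme of \cite{aw} or the optimization of the auxiliary
random variable there. The main theorem depends on neither.

\end{document}
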